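# Sliced Wasserstein Two-Sample Testing with Public and Secret Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced Wasserstein (SW) permutation test compares two samples along $L$ random directions. Its power guarantee presumes that the distributions are chosen without seeing these directions. We ask how much the test owes to this secrecy when the dimension $d$ may grow with the sample size $n$. On the unit ball, the minimax separation in $\mathrm{SW}_p^p$ has order $d^{-p/2}n^{-1/2}$. If the directions are public, $p=1$ and $d\ge n^\gamma$, then order $nd$ directions are necessary and sufficient to attain it. Sufficiency holds because one random set of directions approximates $\mathrm{SW}_1$ within $O(L^{-1/2})$ for all pairs of distributions at once, in every dimension. If the directions are secret, then for every $p\ge1$ and $d\ge\sqrt{\log n}$ the critical number is $\sqrt n\,\exp(-\Theta(\sqrt{\log n}))$. This follows from a dimension-free bound on the second moment of a projected Wasserstein cost in terms of its mean.

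## 1 INTRODUCTION

Generative models are often audited by a two-sample test. Given real data from $\mu$ and generated data from $\nu$, the auditor tests
$$\mathcal H_0:\mu=\nu\quad\text{against}\quad\mathcal H_1:\mu\ne\nu .$$

Tran and Schreuder (2025) proposed a permutation test for this problem based on the SW distance, approximated with $L$ random directions. They proved that it detects $\mathrm{SW}_p^p(\mu,\nu)\ge C/\sqrt{L\wedge n}$. It is therefore minimax rate-optimal in fixed dimension when $L\asymp n$.

In that guarantee, the pair $(\mu,\nu)$ is fixed first and the directions are drawn afterwards. The order can easily be reversed. A reproducible benchmark publishes its seed, a quasi-Monte Carlo rule is deterministic, and a generator may be trained on the very slices used to evaluate it. The alternative can then depend on the directions.

In this paper, we determine what this costs. The answer involves the dimension, so all our constants are independent of $d$. This already requires a sharper power bound: on the unit ball $\mathrm{SW}_p^p\le Cd^{-p/2}$, so the condition above is empty once $d^p\gg n$. The table gives the number of directions that is necessary and sufficient for the minimax rate $d^{-p/2}n^{-1/2}$.

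| Directions | Regime | Critical number of directions |
|---|---|---|
| Public | $p=1$, $d\ge n^\gamma$ for a fixed $\gamma>0$ | $\Theta(nd)$ |
| Public | $p=1$, $d\ge\log n$ | $nd$, up to a power of $\log n$ |
| Secret | $p\ge1$, $d\ge\sqrt{\log n}$ | $\sqrt n\,\exp(-\Theta(\sqrt{\log n}))$ |

Publishing the directions roughly squares the required number and multiplies it by $d$. It does not bring back an exponential dependence on the dimension.

Section 2 gives the background and Section 3 reviews related work. Section 4 describes the test and the two models for its directions. Section 5 states the results and Section 6 concludes. All proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 Problem setup

Let $d\ge2$, and let $\mathcal P_d$ be the set of probability measures on the closed unit ball of $\mathbb R^d$. For a ball of radius $D$, all separations below are multiplied by $D^p$. We observe independent points $X_1,\dots,X_n\sim\mu$ and $X_{n+1},\dots,X_N\sim\nu$, where $\mu,\nu\in\mathcal P_d$, $N=n+m$ and $n\le m$.

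Fix error levels $\alpha,\beta>0$ with $\alpha+\beta<1$. The constants $c,C,n_0$ depend only on $p,\alpha,\beta$ and may change from line to line. We assume $n\ge n_0$ throughout.

### 2.2 Sliced Wasserstein distance

For $\xi\in\mathbb R^d$, let $w_p(\xi)$ be the cost $\mathrm W_p^p$ between the images of $\mu$ and $\nu$ under $x\mapsto\langle\xi,x\rangle$. Let $\theta$ be uniform on $\mathbb S^{d-1}$, and let $\Theta=(\theta_1,\dots,\theta_L)$ be a list of unit vectors. The SW distance (Rabin et al., 2011) and its approximation are
$$\mathrm{SW}_p^p(\mu,\nu)=\mathbb E\,w_p(\theta),\qquad \widehat{\mathrm{SW}}{}_p^p(\mu,\nu)=\frac1L\sum_{\ell=1}^Lw_p(\theta_\ell).$$

### 2.3 Minimax optimality

The *separation* of a level-$\alpha$ test is the infimum of all $\epsilon$ such that its power is at least $1-\beta$ whenever $\mathrm{SW}_p^p(\mu,\nu)\ge\epsilon$. Every level-$\alpha$ test has separation at least
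$$c\,r_p,\qquad\text{where } r_p:=d^{-p/2}n^{-1/2}. \tag{1}$$
This is the two-point bound in the appendix of Tran and Schreuder (2025). For a unit vector $\mathbf e$, compare $\frac12(\delta_0+\delta_{\mathbf e})$ with the measure having weights $\frac12\pm c/\sqrt n$, and apply Pinsker's inequality. We call a test *rate-optimal* if its separation is $O(r_p)$.

## 3 RELATED WORK

**Monte Carlo error of slicing.** Nadjahi et al. (2020) and Nietert et al. (2022) bound the approximation error for a fixed pair, and Nguyen et al. (2024) propose quasi-Monte Carlo directions. Tanguy et al. (2023) determine when finitely many random projections identify a given discrete measure. We need a bound that holds for all pairs simultaneously, with no limit on the number of atoms.

**Quantitative Cramér–Wold theorems.** Objects that are invisible from finitely many directions are classical in tomography (Logan, 1975). Bobkov and Götze (2024), Carlier et al. (2025), Niles-Weed and Shkrob (2026) and Zighem (2026) compare sliced, max-sliced and unsliced distances, with exponents that depend on $d$. Oscillating perturbations visible only from a thin cone are a standard device in this area, and we use one in Section E.2.

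**Random features and sketches.** Choi and Kim (2024) and Mukherjee and Sriperumbudur (2025) study how many random features a kernel test needs. The distinction between guarantees for each input and for all inputs is familiar in compressed sensing (Cohen et al., 2009). Our counting argument in Section E.1 follows the pattern of lower bounds for Gelfand widths (Foucart et al., 2010).

## 4 PERMUTATION SW TEST

### 4.1 Permutation procedure

We study the test of Tran and Schreuder (2025) without modification. For $\pi\in S_N$, let $\widehat\mu^\pi$ be the empirical measure of $X_{\pi(1)},\dots,X_{\pi(n)}$, and let $\widehat\nu^\pi$ be that of the remaining points. Put $T^\pi=\widehat{\mathrm{SW}}{}_p^p(\widehat\mu^\pi,\widehat\nu^\pi)$. We omit the superscript when $\pi=\mathrm{id}$.

Draw independent uniform permutations $\pi_1,\dots,\pi_B$, where $B+1\ge1/\alpha$. The test rejects when
$$\widehat P:=\frac{1+\#\{b\le B:T^{\pi_b}\ge T\}}{B+1}\le\alpha .$$
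By exchangeability, it has level $\alpha$ for every $\Theta$ (Romano and Wolf, 2005).

### 4.2 Public and secret directions

With *public* directions, $\Theta$ is fixed and the power requirement applies to all pairs, including those that depend on $\Theta$. We write $\epsilon(\Theta)$ for the resulting separation.

With *secret* directions, the $\theta_\ell$ are i.i.d. uniform and independent of the data, and the power is averaged over them. We write $\epsilon^{\mathrm{sec}}(L)$ for the resulting separation.

## 5 THEORETICAL ANALYSIS

### 5.1 Public directions

Here $p=1$. The worst-case approximation error of a list of directions is
$$\mathcal E(\Theta)=\sup_{\mu,\nu\in\mathcal P_d}\big|\widehat{\mathrm{SW}}_1(\mu,\nu)-\mathrm{SW}_1(\mu,\nu)\big| .$$
Even an exponentially long list can be poor. The uniform laws on $\{\pm\mathbf e_1\}$ and $\{\pm\mathbf e_2\}$ have the same projections along all $2^d$ sign vectors, while their SW distance has the largest possible order $d^{-1/2}$. Uniformly drawn directions behave much better.

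**Theorem 1 (Uniform approximation).** *If $\theta_1,\dots,\theta_L$ are i.i.d. uniform, then $\mathbb E\,\mathcal E(\Theta)\le C/\sqrt L$, where $C$ is an absolute constant.*

**Theorem 2 (Power with public directions).** *Let $p=1$.*

*(i) Every $\Theta$ satisfies $\epsilon(\Theta)\le2\mathcal E(\Theta)+C/\sqrt{nd}$. In particular,*
$$\inf_\Theta\epsilon(\Theta)\le\frac{C}{\sqrt{L\wedge nd}} .$$

*(ii) If $L<d$, every $\Theta$ satisfies $\epsilon(\Theta)\ge c/\sqrt d$. If $d\le L\le nd$, every $\Theta$ satisfies*
$$\epsilon(\Theta)\ge\frac{c\,\psi}{\sqrt L\,\big(1+\log(nd/L)\big)^{3/2}},\qquad\psi=n^{-9/d}(\log n)^{-3/4}.$$
*If moreover $d\ge n^\gamma$ and $n$ is large enough in terms of $\gamma>0$, then $\psi$ can be replaced by a positive constant depending only on $\gamma$.*

For $d\ge n^\gamma$, a rate-optimal public list therefore exists if and only if $L\gtrsim nd$. The two parts also show that Theorem 1 is sharp. Taking $n$ to be a large multiple of $L/d$ gives $\mathcal E(\Theta)\gtrsim L^{-1/2}$ for every $\Theta$, whenever $d$ is large and $d\le L\le d^{O(1)}$. In this range, no choice of directions improves on the Monte Carlo order in the worst case.

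### 5.2 Secret directions

Secret directions fail when a small part of the sphere carries most of the SW distance. The next inequality limits this concentration in every dimension.

**Theorem 3 (Second moment of a slice).** *Let $p\ge1$, let $\mu\ne\nu$ belong to $\mathcal P_d$, and put $V=d^{p/2}w_p(\theta)$. Then*
$$\mathbb EV^2\le C\;\mathbb EV\,\exp\Big(-c\sqrt{\log_+(1/\mathbb EV)}\Big),$$
*where $c,C$ depend only on $p$.*

The proof restricts the difference of the characteristic functions to a random affine space of dimension $k\asymp\sqrt{\log(1/\mathbb EV)}$. By hypercontractivity, the restriction is rarely large in two distant places. When it is large in only one place, the sharp Hausdorff–Young inequality gains a factor $e^{-ck}$. The resulting shape is the one familiar from Behrend (1946), where an auxiliary dimension is optimized in the same way.

**Theorem 4 (Power with secret directions).** *Let $p\ge1$.*

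*(i) If $L\ge\sqrt n\,e^{-c\sqrt{\log n}}$, then $\epsilon^{\mathrm{sec}}(L)\le Cr_p$ in every dimension.*

*(ii) If $L\le\sqrt n\,e^{-C\sqrt{\log n}}$ and $d\ge\sqrt{\log n}$, then $\epsilon^{\mathrm{sec}}(L)\ge e^{\sqrt{\log n}}\,r_p$.*

Part (i) and (1) identify $r_p$ as the minimax rate jointly in $n$ and $d$. Part (ii) shows that the square root in Theorem 3 cannot be replaced by a larger power.

## 6 CONCLUSION

In high dimension, the $\mathrm{SW}_1$ permutation test needs order $nd$ public directions to be rate-optimal, and slightly fewer than $\sqrt n$ secret ones. Our results on public directions are limited to $p=1$, and their exponents differ by $O(1/d)$ in fixed dimension. We leave open the public case $p>1$, the exact public exponent in fixed dimension, and the constant multiplying $\sqrt{\log n}$ in Theorem 4.

## References

- Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. Math.* 102.
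- Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32.
- Bobkov, S. and Götze, F. (2024). Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.
- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS* 261.
- Carlier, G., Figalli, A., Mérigot, Q. and Wang, Y. (2025). Sharp comparisons between sliced and standard 1-Wasserstein distances. arXiv:2510.16465.
- Choi, I. and Kim, I. (2024). Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.
- Cohen, A., Dahmen, W. and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. *J. AMS* 22.
- Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. AMS* 51.
- Foucart, S., Pajor, A., Rauhut, H. and Ullrich, T. (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26.
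- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Logan, B. (1975). The uncertainty principle in reconstructing functions from projections. *Duke Math. J.* 42.
- Mukherjee, S. and Sriperumbudur, B. (2025). Minimax optimal kernel two-sample tests with random features. arXiv:2502.20755.
- Nadjahi, K. et al. (2020). Statistical and topological properties of sliced probability divergences. *NeurIPS*.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Nguyen, K., Bariletto, N. and Ho, N. (2024). Quasi-Monte Carlo for 3D sliced Wasserstein. *ICLR*.
- Nietert, S. et al. (2022). Statistical, robustness, and computational guarantees for sliced Wasserstein distances. *NeurIPS*.
- Niles-Weed, J. and Shkrob, J. (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
- Rabin, J., Peyré, G., Delon, J. and Bernot, M. (2011). Wasserstein barycenter and its application to texture mixing. *SSVM*.
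- Romano, J. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *JASA* 100.
- Rudin, W. (1960). Trigonometric series with gaps. *J. Math. Mech.* 9.
- Tanguy, E., Flamary, R. and Delon, J. (2023). Reconstructing discrete measures from projections. arXiv:2304.12029.
- Tran, B. T. and Schreuder, N. (2025). Minimax-optimal two-sample test with sliced Wasserstein. arXiv:2510.27498.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zighem, A. (2026). Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

---

# Supplementary Material

## OVERVIEW

Section A recalls standard inequalities, and Section B studies the permuted statistic. Section C proves Theorems 1 and 3. Section D proves the power guarantees, and Section E proves the lower bounds.

**Additional notation.** The vector $g$ is standard Gaussian. For a signed measure $f$, define the seminorms
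$$\|f\|_\theta=\int_0^\infty\Big(|f\{x:\langle\theta,x\rangle>t\}|+|f\{x:\langle\theta,x\rangle<-t\}|\Big)dt,\qquad\|f\|_\Theta=\frac1L\sum_\ell\|f\|_{\theta_\ell}.$$
Then $\|\mu-\nu\|_\theta=w_1(\theta)$ and $\|\delta_x\|_\theta=|\langle\theta,x\rangle|$.

We write $\widehat\mu^\pi-\widehat\nu^\pi=\sum_ic_i^\pi\delta_{X_i}$, with $c^\pi_i\in\{1/n,-1/m\}$. These coefficients satisfy
$$\sum_{i\le N}c_i^\pi=0,\qquad\sum_{i\le N}(c_i^\pi)^2\le\frac2n,\qquad\Big|\sum_{i\le n}c_i^\pi\Big|\le1. \tag{2}$$

## A SOME USEFUL INEQUALITIES

**(F1) Uniform directions.** For a unit vector $\mathbf e$,
$$\mathbb P(|\langle\theta,\mathbf e\rangle|\ge t)\le2e^{-dt^2/2},\qquad\mathbb P(|\langle\theta,\mathbf e\rangle|\le t)\le Ct\sqrt d .$$
A matrix $A$ with $j$ i.i.d. uniform unit rows satisfies $\sqrt d\,\|A\|_{\rm op}\le C(\sqrt j+\sqrt d+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.6.1).

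**(F2) VC classes.** Let $\mathcal A$ be a family of subsets of $\{1,\dots,L\}$ of size at most $J$, with VC dimension at most $d+1$. For independent uniform signs $\varepsilon_\ell$,
$$\mathbb E\max_{S\in\mathcal A}\Big|\frac1L\sum_{\ell\in S}\varepsilon_\ell\Big|\le C\sqrt{\frac dL}\int_0^{\sqrt{J/L}}\sqrt{\log(2/u)}\,du\le C\sqrt{\frac dL}\Big(\frac JL\Big)^{1/4}.$$
This combines Dudley's inequality with the VC covering bound (Vershynin, 2018, Theorems 8.1.3 and 8.3.18).

**(F3) Transport on the line.** For distribution functions $F,G$, we have $\mathrm W_p^p\le p2^{p-1}\int|t|^{p-1}|F(t)-G(t)|\,dt$ (Bobkov and Ledoux, 2019, Proposition 7.14).

**(F4) Littlewood–Offord inequality.** Let $\zeta_i$ be i.i.d. Bernoulli$(1/2)$, and suppose that at least $k$ of the reals $a_i$ satisfy $|a_i|\ge h$. Then $\sum a_i\zeta_i$ lies in any given open interval of length $h$ with probability at most $k^{-1/2}$ (Erdős, 1945).

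**(F5) Hypercontractivity.** If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $\varrho\in[0,1]$, then $\mathbb P(g\in A,\,g'\in A)\le\mathbb P(g\in A)^{2/(1+\varrho)}$ (Nelson, 1973).

**(F6) Sharp Hausdorff–Young inequality.** If $\Psi(z)=\int e^{\mathrm i\langle z,x\rangle}h(x)\,dx$ with $h\in L^1\cap L^2(\mathbb R^k)$, then
$$\int|\Psi|^4\le e^{-k/4}\,\|h\|_1^2\int|\Psi|^2 .$$
Indeed, the claim is invariant under rescaling $z$, so we may use the unitary transform with $2\pi$ in the exponent. The Babenko–Beckner inequality (Beckner, 1975) gives $\|\Psi\|_4^4\le(4/3^{3/2})^k\|h\|_{4/3}^4$. Now use $4/3^{3/2}<e^{-1/4}$, Hölder's inequality $\|h\|_{4/3}^4\le\|h\|_1^2\|h\|_2^2$, and Plancherel's identity.

## B PROPERTIES OF THE PERMUTED STATISTIC

**Lemma 5 (Sampling error).** *Each of $\mathrm{SW}_p^p(\widehat\mu,\mu)$, $\mathrm{SW}_p^p(\widehat\nu,\nu)$ and, for uniform $\pi$, $\mathrm{SW}_p^p(\widehat\mu^\pi,\widehat\nu^\pi)$ has expectation at most $Cr_p$.*

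*Proof.* Draw at least $n$ points from $\rho\in\mathcal P_d$, with or without replacement. Along $\theta$, the empirical distribution function at $t$ has variance at most $\rho\{|\langle\theta,x\rangle|\ge|t|\}/n$. By (F1), its average over $\theta$ is at most $2e^{-dt^2/2}/n$. By (F3) and Jensen's inequality, the expected cost $\mathrm{SW}_p^p$ between the sample and $\rho$ is at most
$$Cn^{-1/2}\int|t|^{p-1}e^{-dt^2/4}dt\le Cr_p .$$
This proves the first two claims. For the third, take $\rho$ to be the pooled empirical measure and use the triangle inequality. ∎

**Lemma 6 (Threshold).** *For every $t$, the Type II error is at most $\mathbb P(T\le t)+\frac2\alpha\mathbb P(T^{\pi_1}>t)$.*

*Proof.* If $T>t$ and the test accepts, at least $\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$ of the $B$ permuted statistics exceed $t$. Apply Markov's inequality. ∎

Equal projections do not make the two samples exchangeable. To bound the power from above, we will add a common atom whose fluctuations dominate the statistic.

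**Lemma 7 (Masking).** *Let $\iota=(1-\alpha-\beta)/4$. There is $\eta_0=\eta_0(\alpha,\beta)>0$ with the following property. Fix $\Theta$. Let $\zeta_1,\dots,\zeta_N$ be i.i.d. Bernoulli$(1/2)$ variables coupled with the data, and put $U^\pi=\sum_ic_i^\pi\zeta_i$. Suppose that, for some $a>0$ and every fixed $\pi$,*
$$\mathbb E\big|T^\pi-a|U^\pi|\big|\le\eta_0\,a/\sqrt n .$$
*Then the test rejects with probability at most $\alpha+\iota$.*

*Proof.* For uniform $\pi$, the number of indices $i\le n$ that stay in the first group has mean $n^2/N\le n/2$ and variance at most $n/4$. With probability $1-C/n$, at least $n/4$ of these indices leave, and, if $m<2n$, at least $n/4$ stay.

On this event, each of the vectors $c^\pi\pm c^{\rm id}$ has at least $n/4$ entries of modulus at least $1/(2n)$. For the plus sign and $m\ge2n$, all entries $i\le n$ qualify. Since $\big||U^\pi|-|U|\big|=\min_\pm|U^\pi\pm U|$, (F4) gives
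$$\mathbb P\Big(\big||U^\pi|-|U|\big|\le\sqrt{\eta_0/n}\Big)\le C(\sqrt{\eta_0}+n^{-1/2}).$$

Let $\widehat P_0$ be the permutation p-value of $|U|$. The indicators of $T^\pi\ge T$ and $|U^\pi|\ge|U|$ agree unless the two approximation errors add up to at least $a\big||U^\pi|-|U|\big|$. Markov's inequality therefore gives $\mathbb E|\widehat P-\widehat P_0|\le C(\sqrt{\eta_0}+n^{-1/2})$.

The $\zeta_i$ are exchangeable, so $\widehat P_0$ is a valid p-value. Hence
$$\mathbb P(\widehat P\le\alpha)\le\alpha+\frac\iota2+\frac{2C}{\iota}(\sqrt{\eta_0}+n^{-1/2}).$$
Take $\eta_0$ small and $n_0$ large. ∎

## C APPROXIMATION BY FINITELY MANY SLICES

### C.1 Proof of Theorem 1

By continuity, the supremum may be restricted to a countable family of pairs. Write $w_1(\theta)=\|\mu-\nu\|_\theta$ and move the supremum inside the integral over $t$. The two terms of the integrand contribute equally, by symmetry.

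For each $t$, apply symmetrization and then the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), which removes the inner absolute value. What remains is linear in $\mu-\nu$, so its supremum is controlled by Dirac masses. Thus
$$\mathbb E\,\mathcal E(\Theta)\le16\,\mathbb E\int_0^\infty\mathcal R(t)\,dt,\qquad\mathcal R(t)=\mathbb E_\varepsilon\sup_{|x|\le1}\Big|\frac1L\sum_\ell\varepsilon_\ell\mathbf 1\{\langle\theta_\ell,x\rangle>t\}\Big| .$$
Let $J=J(t)=\max_{|x|\le1}\#\{\ell:\langle\theta_\ell,x\rangle>t\}$. By (F2) and the trivial bound,
$$\mathcal R(t)\le\min\big\{J/L,\ C\sqrt{d/L}\,(J/L)^{1/4}\big\}. \tag{3}$$

Let $\Theta_S$ be the matrix with rows $\theta_\ell$, $\ell\in S$, and put
$$Z=\max_{S\ne\emptyset}\frac{d\,\|\Theta_S\|_{\rm op}^2}{d+|S|\log(eL/|S|)} .$$
There are at most $(eL/j)^j$ sets of size $j$. Applying (F1) to each with $u^2=2j\log(eL/j)+s$ gives $\mathbb P(Z>C(1+s))\le2e^{-s}$. Hence $\mathbb EZ\le C$.

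If $J\ge1$, a maximizing point $x$ shows that $dJt^2\le Z(d+J\log(eL/J))$. So either $J\le2Z/t^2$ or $J/L\le e^{1-dt^2/(2Z)}$. By (3),
$$\mathcal R(t)\le\min\Big\{1,\frac{2Z}{Lt^2}\Big\}+C\sqrt{\frac dL}\,e^{-dt^2/(8Z)} .$$
Each term integrates to at most $C\sqrt{Z/L}$. Taking expectations finishes the proof. ∎

### C.2 Proof of Theorem 3

The norm and direction of $g$ are independent, and $\mathbb E|g|^q\asymp_q d^{q/2}$. We may therefore replace $V$ by $w_p(g)$.

Put $\rho=(\mu+\nu)/2$ and $\Gamma=\int|\langle g,x\rangle|^{2p}d\rho$. Then $V^2\le4^p\Gamma$, and Minkowski's inequality gives $\|\Gamma\|_{L^q}\le(Cq)^p$ for $q\ge1$. In particular $\mathbb EV^2\le C$, so we may assume that $\epsilon=\mathbb EV$ is as small as needed. Set
$$\lambda=\log(1/\epsilon),\qquad K=e^{c_0\sqrt\lambda},\qquad\delta=K^{-14},$$
where $c_0=c_0(p)$ is chosen in Step 3.

Markov's inequality with $q=10\lambda$ gives $\mathbb P(\Gamma>K)\le\epsilon^{10}$. With $E=\{V>1/K,\ \Gamma\le K\}$, it follows that
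$$\mathbb EV^2\le\epsilon/K+4^pK\,\mathbb P(E)+C\epsilon^5 .$$
It suffices to prove $\mathbb P(E)\le C\epsilon\delta$. We use the function
$$F(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}d(\mu-\nu)(x),\qquad|F(\xi)|\le\min\{2,\,w_p(\xi)^{1/p}\}. \tag{4}$$

**Step 1: reduction to Fourier transforms.** Work on $E$. For a $\mathrm W_1$-optimal coupling $(Y,Y')$ of the projections along $g$, the Cauchy–Schwarz inequality gives
$$V^2\le w_1(g)\,\mathbb E|Y-Y'|^{2p-1}\le CK\,w_1(g).$$
Let $\Delta$ be the difference of the two projected distribution functions. Splitting its integral at $\pm K^5$, and using second moments for the tails, we get
$$cK^{-3}\le\|\Delta\|_1\le\sqrt{2K^5}\,\|\Delta\|_2+CK^{-4}.$$
By Plancherel's identity, $\int_0^\infty|F(tg)|^2t^{-2}dt\ge cK^{-11}$.

The map $t\mapsto F(tg)$ is $K$-Lipschitz and vanishes at $0$. So the ranges $t<\delta$ and $t>K^{12}$ together contribute at most $5K^{-12}$. Hence $|F(t_0g)|^2\ge cK^{-25}$ for some $t_0\in[\delta,K^{12}]$. Then $|F(tg)|\ge\delta$ on $[t_0,t_0+\delta]$. Writing $Q(t)=\mathbb P(|F(tg)|\ge\delta)$, we obtain
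$$\mathbb P(E)\le\delta^{-2}\int_\delta^{1/\delta}Q(t)\,\frac{dt}t. \tag{5}$$

Let $j=\lceil p/2\rceil$ and $k=\lceil10(4j+p+4)\log(1/\delta)\rceil$. Let $G$ be a $d\times k$ standard Gaussian matrix independent of $g$, and let $\mathbb B$ be the unit ball of $\mathbb R^k$. For $t\le1/\delta$, define
$$\Phi(z)=F\big(t(g+Gz)\big),\qquad S=\{z\in\mathbb B:|\Phi(z)|\ge\delta\}.$$
We will prove that
$$\frac{\mathbb E\operatorname{vol}S}{\operatorname{vol}\mathbb B}\le C\epsilon\delta^4. \tag{6}$$
The left side is the average of $Q(t\sqrt{1+|z|^2})$ over $z\in\mathbb B$. Integrating (6) against $dt/t$ on $[\delta/2,1/\delta]$ bounds the integral in (5) by $C\epsilon\delta^4\log(2/\delta^2)\le C\epsilon\delta^3$. So (6) implies the theorem.

**Step 2: the set $S$ has diameter at most $1/20$.** Suppose that $S$ is nonempty, take $z_0\in S$, and put $\Psi(z)=\Phi(z)^je^{-k|z-z_0|^2}$. This is the Fourier transform of a function in $L^1\cap L^2$ with $L^1$ norm at most $2^j$. By (F6),
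$$\delta^{4j}e^{-k/100}\operatorname{vol}S\le4^je^{-k/4}\int|\Phi(z)|^{2j}e^{-2k(|z|-1)_+^2}dz .$$
By (4), $\mathbb E|\Phi(z)|^{2j}\le C\delta^{-p}(1+|z|)^p\epsilon$. In polar coordinates,
$$\frac1{\operatorname{vol}\mathbb B}\int(1+|z|)^pe^{-2k(|z|-1)_+^2}dz\le2^p+k\int_0^\infty(2+s)^pe^{ks-2ks^2}ds\le Cke^{k/8}.$$
Since $\frac14-\frac18-\frac1{100}>\frac1{10}$, this case contributes at most $C\epsilon\delta^{-4j-p}e^{-k/10}\le C\epsilon\delta^4$ to (6).

**Step 3: the set $S$ has diameter greater than $1/20$.** We bound the probability of this case. The variable $\int|G^\top x|\,d\rho$ has $L^q$ norm at most $C\sqrt{k+q}$. It is therefore at most $K$ outside an event of probability $\epsilon^{10}$. Outside that event, $\Phi$ is Lipschitz with constant $2K/\delta\le\delta^{-2}/2$.

Fix a $\delta^3$-net of $\mathbb B$ with at most $(3/\delta^3)^k$ points. Then $|\Phi|\ge\delta/2$ at two net points $z,z'$ with $|z-z'|\ge1/40$.

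The vectors $g_z=(g+Gz)/\sqrt{1+|z|^2}$ and $g_{z'}$ are standard Gaussian, with correlation
$$\varrho=\frac{1+\langle z,z'\rangle}{\sqrt{(1+|z|^2)(1+|z'|^2)}}\ge0,\qquad1-\varrho^2\ge\frac{|z-z'|^2}4 .$$
Thus $2/(1+\varrho)\ge1+c_1$ for an absolute constant $c_1>0$. By (4), both vectors lie in the set $\{w_p\ge(\delta^2/3)^p\}$, whose Gaussian measure is at most $\epsilon(3/\delta^2)^p$. By (F5) and a union bound, this happens with probability at most
$$(3/\delta^3)^{2k}\big(\epsilon(3/\delta^2)^p\big)^{1+c_1}\le\epsilon\exp\big(C\log^2K-c_1\lambda\big).$$
Here $C$ does not depend on $c_0$, and $\log^2K=c_0^2\lambda$. For small $c_0$, the bound is at most $\epsilon e^{-c_1\lambda/2}\le\epsilon\delta^4$. This proves (6). ∎

## D POWER GUARANTEES

### D.1 Proof of Theorem 2(i)

The definition of $\mathcal E(\Theta)$ also covers empirical measures. Therefore
$$T\ge\mathrm{SW}_1(\mu,\nu)-\mathrm{SW}_1(\widehat\mu,\mu)-\mathrm{SW}_1(\widehat\nu,\nu)-\mathcal E(\Theta),\qquad T^\pi\le\mathrm{SW}_1(\widehat\mu^\pi,\widehat\nu^\pi)+\mathcal E(\Theta).$$
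Apply Lemma 6 with $t=\mathcal E(\Theta)+Ar_1$. If $\mathrm{SW}_1(\mu,\nu)\ge2t$, Lemma 5 and Markov's inequality bound the Type II error by $C/A$. This is at most $\beta$ for a large constant $A$. The bound on the infimum follows from Theorem 1. ∎

### D.2 Proof of Theorem 4(i)

Let $\epsilon=d^{p/2}\mathrm{SW}_p^p(\mu,\nu)>0$, and let $c_2$ be the exponent constant in Theorem 3. By Chebyshev's inequality,
$$\mathbb P\Big(\widehat{\mathrm{SW}}{}_p^p(\mu,\nu)<\tfrac12\mathrm{SW}_p^p(\mu,\nu)\Big)\le\frac{C}{L\epsilon}\,e^{-c_2\sqrt{\log_+(1/\epsilon)}} .$$
For $n^{-1/2}\le\epsilon\le n^{-1/4}$, this is at most $C\sqrt n\,e^{-(c_2/2)\sqrt{\log n}}/L$. For larger $\epsilon$, it is at most $Cn^{1/4}/L$. Both bounds are below $\beta/2$ when $L\ge\sqrt n\,e^{-(c_2/4)\sqrt{\log n}}$ and $n\ge n_0$.

Next,
$$T^{1/p}\ge\widehat{\mathrm{SW}}_p(\mu,\nu)-\widehat{\mathrm{SW}}_p(\widehat\mu,\mu)-\widehat{\mathrm{SW}}_p(\widehat\nu,\nu).$$
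The directions are independent of the data. By Lemma 5, $T^{\pi_1}$ and the $p$-th powers of the last two terms have expectation at most $Cr_p$. Lemma 6 with $t=Ar_p$ now bounds the Type II error by $\beta/2+C/A$ whenever $\mathrm{SW}_p^p(\mu,\nu)\ge2\cdot4^pAr_p$. Take $A$ large. ∎

## E LOWER BOUNDS

### E.1 Proof of Theorem 2(ii)

If $L<d$, choose a unit vector $\mathbf e$ orthogonal to every $\theta_\ell$. The test never rejects the pair $(\delta_{\mathbf e},\delta_0)$, whose distance is at least $c/\sqrt d$. From now on, $d\le L\le nd$.

We use measures with $M$ atoms. Half of the coordinates give each atom a fixed address, and the other half carry free signs. There are about $Md/2$ signs. After smoothing, each direction reveals only a few bits about them, so two very different sign patterns must look alike.

#### Main ingredients for the proof

Put $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Call $u_1,\dots,u_n\in\mathbb R^{d_1}$ a *$(\tau,\kappa)$-address system* if $|u_i|\le\tau$ for all $i$ and
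$$\mathbb E\Big|\sum_ia_ie^{\mathrm i\langle g,u_i\rangle}\Big|\ge\kappa|a|\qquad\text{for all }a\in\mathbb C^n .$$

**Lemma 8.** *Address systems exist with the following parameters:*

*(a) $\tau=3n^{6/d}\sqrt{2\log(2n^2)}$ and $\kappa=1/5$;*

*(b) $\tau=\sqrt j$ and $\kappa=c^j$, for any integer $j\ge1$ with $\lfloor d_1/j\rfloor^j\ge n$.*

*Proof.* We use Hölder's inequality in the form $\mathbb E|S|\ge(\mathbb E|S|^2)^{3/2}/(\mathbb E|S|^4)^{1/2}$, as in the classical theory of lacunary series (Rudin, 1960).

(a) Put $s=\sqrt{2\log(2n^2)}$. Choose the points one at a time so that $|u_i+u_j-u_k-u_l|\ge s$ unless $\{i,j\}=\{k,l\}$ as multisets. Each new point must avoid at most $2n^3$ balls of radius $s$. This is possible in the ball of radius $\tau$, because $(\tau/s)^{d_1}\ge3n^3$.

For $|a|=1$, expanding the moments of $S=\sum a_ie^{\mathrm i\langle g,u_i\rangle}$ gives
$$\mathbb E|S|^2\ge1-ne^{-s^2/2}\ge\tfrac12,\qquad\mathbb E|S|^4\le2+n^2e^{-s^2/2}\le3 .$$
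Hence $\mathbb E|S|\ge1/5$.

(b) For an independent copy $\tilde g$ of $g$,
$$2\,\mathbb E\Big|\sum a_ie^{\mathrm ig_i}\Big|\ge\mathbb E\Big|\sum a_i(e^{\mathrm ig_i}-e^{\mathrm i\tilde g_i})\Big|\ge c|a|.$$
The last step compares second and fourth moments of a sum of independent centered terms.

Now take $j$ disjoint blocks of $\lfloor d_1/j\rfloor$ coordinates, and let each address be a sum of one basis vector from each block. Apply the preceding inequality to one block at a time, using $\mathbb E(\sum_i|S_i|^2)^{1/2}\ge(\sum_i(\mathbb E|S_i|)^2)^{1/2}$ between steps. ∎

Put $\Lambda=1+\log(nd/L)$.

**Proposition 9.** *Suppose that a $(\tau,\kappa)$-address system exists, with $\tau\ge1$ and $\tau^2d\ge\log n$. Then every $\Theta$ satisfies $\epsilon(\Theta)\ge c\kappa(\tau\Lambda)^{-3/2}L^{-1/2}$.*

This implies Theorem 2(ii). Use Lemma 8(a) in general, and Lemma 8(b) with $j=\lceil2/\gamma\rceil$ when $d\ge n^\gamma$.

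#### Proof of Proposition 9

Put $\eta=e^{-\Lambda}\le L/(nd)$ and $M=\lceil C_1\tau\Lambda^3L/d\rceil$, where $C_1$ is a large absolute constant. If $M>n$, the claim follows from (1). Assume $M\le n$.

**Step 1: a family of measures.** For $v=(v_1,\dots,v_M)$ with $v_i\in\{\pm d_2^{-1/2}\}^{d_2}$, and for an orthogonal matrix $O$, set
$$y_i(v)=\sqrt{d+1}\;O(u_i,v_i),\qquad\rho_v=\frac1M\sum_i\delta_{y_i(v)},\qquad\mathcal M(v)=\frac1L\sum_\ell\int e^{2|\langle\theta_\ell,y\rangle|/\tau}d\rho_v(y).$$
We have $|y_i(v)|\le2\tau\sqrt d$. Averaging over a Haar-distributed $O$ and using (F1), we can fix $O$ so that $\mathbb E_v\mathcal M(v)\le C$, where $v$ is uniform.

Let $\Delta_{v,\ell}$ be the distribution function of $\rho_v$ along $\theta_\ell$, minus its mean over $v$. We view $\Delta_v=(\Delta_{v,\ell})_\ell$ as an element of the Hilbert space $H$ with norm
$$\|h\|^2=\frac1L\sum_\ell\int h_\ell(s)^2e^{|s|/\tau}ds .$$
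The atoms are independent, so
$$\frac1L\sum_\ell\mathbb E_v\Delta_{v,\ell}(s)^2\le\frac1{LM^2}\sum_{\ell,i}\mathbb P_v\big(|\langle\theta_\ell,y_i\rangle|\ge|s|\big)\le\frac CMe^{-2|s|/\tau}.$$
Thus $\mathbb E_v\|\Delta_v\|^2\le C\tau/M$. By Markov's inequality, at least half of the patterns $v$ are *good*, meaning that
$$\mathcal M(v)\le C\quad\text{and}\quad\|\Delta_v\|\le b:=C\sqrt{\tau/M}.$$

**Step 2: smoothing leaves few features.** Let $\varphi$ be the standard normal density, $R=\lceil2\tau\Lambda\rceil$ and $A=\lceil2\Lambda\rceil$. Partition $[-R,R]$ into unit intervals. Let $H_0$ be the set of $h\in H$ such that $\int_Is^ah_\ell(s)\,ds=0$ for every such interval $I$, every $\ell$ and every integer $0\le a<A$. Its codimension $J$ is at most $2RAL\le C\tau\Lambda^2L$.

The Hermite formula gives $\|\varphi^{(A)}\|_1\le\sqrt{A!}$. For $h\in H_0$, Taylor expansion around the midpoint of each interval therefore yields
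$$\|h_\ell*\varphi\|_1\le2^{-A}\|h_\ell\|_1+\int_{|s|>R}|h_\ell| .$$
By the Cauchy–Schwarz inequality, the average of the right side over $\ell$ is at most $2\eta\sqrt{2\tau}\,\|h\|$. Let $\Pi$ be the orthogonal projection onto $H_0^\perp$. Every $h\in H$ then satisfies
$$\frac1L\sum_\ell\|h_\ell*\varphi\|_1\le\sqrt{2\tau}\,\big(\|\Pi h\|+2\eta\|h\|\big). \tag{7}$$

**Step 3: two patterns that look alike.** Cover the ball of radius $b$ in $H_0^\perp$ by $(3/\eta)^J\le e^{C\tau\Lambda^3L}$ balls of radius $\eta b$. One of them contains $\Pi\Delta_v$ for a set of good patterns of probability at least $\frac12e^{-C\tau\Lambda^3L}$. For large $C_1$, this exceeds $e^{-Md_2/8}$.

By Hoeffding's inequality, the patterns that differ from a given one in fewer than $Md_2/4$ signs have probability at most $e^{-Md_2/8}$. So the same ball corresponds to two good patterns $v,v'$ with
$$\sum_i|v_i-v_i'|^2\ge M. \tag{8}$$
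Let $\tilde\mu,\tilde\nu$ be the convolutions of $\rho_v,\rho_{v'}$ with $\mathcal N(0,I_d)$. Applying (7) to $\Delta_v-\Delta_{v'}$ gives
$$\widehat{\mathrm{SW}}_1(\tilde\mu,\tilde\nu)\le C\eta\tau/\sqrt M. \tag{9}$$

**Step 4: their SW distance.** Let $F$ be the Fourier transform of $\tilde\mu-\tilde\nu$. Since $|F(\xi)|\le w_1(\xi)$ and $\mathbb E|g|\le\sqrt d$, we have $\mathrm{SW}_1(\tilde\mu,\tilde\nu)\ge\mathbb E|F(g/\sqrt d)|$.

The density of $g/\sqrt d$, multiplied by $e^{-|\xi|^2/2}$, is at least $e^{-1/2}$ times the density of $g/\sqrt{d+1}$. Writing $O^\top g=(g',g'')$, we obtain
$$\mathrm{SW}_1(\tilde\mu,\tilde\nu)\ge\frac{e^{-1/2}}M\,\mathbb E\Big|\sum_ia_ie^{\mathrm i\langle g',u_i\rangle}\Big|,\qquad a_i=e^{\mathrm i\langle g'',v_i\rangle}-e^{\mathrm i\langle g'',v_i'\rangle}.$$
Since $|v_i-v_i'|\le2$,
$$\mathbb E|a_i|\ge1-e^{-|v_i-v_i'|^2/2}\ge|v_i-v_i'|^2/5 .$$
Condition on $g''$ and use the address property, the inequality $|a|\ge M^{-1/2}\sum|a_i|$, and (8). This gives
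$$\mathrm{SW}_1(\tilde\mu,\tilde\nu)\ge c\kappa/\sqrt M. \tag{10}$$

**Step 5: return to the unit ball.** Replace the added Gaussian vector by zero when its norm exceeds $4\tau\sqrt d$. This has probability at most $e^{-9\tau^2d/2}\le n^{-4}$, so each projection moves by at most $n^{-2}$ in $\mathrm W_1$. Then divide all points by $6\tau\sqrt d$.

By (9), (10) and the bound on $\mathcal M$, we obtain $\mu_0,\nu_0\in\mathcal P_d$ with
$$\mathrm{SW}_1(\mu_0,\nu_0)\ge\frac{c\kappa}{(\tau\Lambda)^{3/2}\sqrt L}-\frac{n^{-2}}{\sqrt d},\qquad\|\mu_0-\nu_0\|_\Theta\le Cr_1, \tag{11}$$
and
$$\frac1L\sum_\ell\int\langle\theta_\ell,x\rangle^4\,d(\mu_0+\nu_0)\le\frac C{d^2}. \tag{12}$$

**Step 6: masking.** By averaging over the sphere, there is a unit vector $\mathbf e$ with $a:=\|\delta_{\mathbf e}\|_\Theta\ge c/\sqrt d$. For $\omega\in(0,1/2)$, take
$$\mu=\tfrac12\delta_{\mathbf e}+(\tfrac12-\omega)\delta_0+\omega\mu_0,\qquad\nu=\tfrac12\delta_{\mathbf e}+(\tfrac12-\omega)\delta_0+\omega\nu_0 .$$
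Let $\zeta_i$ indicate that $X_i$ comes from the first component. Let $f^\pi$ be the sum of $c_i^\pi\delta_{X_i}$ over observations from the third component. Since $\|\delta_0\|_\Theta=0$, we have $\big|T^\pi-a|U^\pi|\big|\le\|f^\pi\|_\Theta$.

By (2), $\|\mathbb Ef^\pi\|_\Theta\le\omega\|\mu_0-\nu_0\|_\Theta$. Also by (2), $\operatorname{Var}f^\pi(S)\le\frac{2\omega}n(\mu_0+\nu_0)(S)$ for every Borel set $S$. Using (11), (12) and Jensen's inequality,
$$\mathbb E\|f^\pi\|_\Theta\le C\omega r_1+C\sqrt{\frac\omega n}\int_0^\infty\min\Big\{1,\frac1{dt^2}\Big\}dt\le C\sqrt\omega\,\frac a{\sqrt n}.$$
For a small constant $\omega$, Lemma 7 shows that the power is less than $1-\beta$. Hence $\epsilon(\Theta)\ge\mathrm{SW}_1(\mu,\nu)=\omega\,\mathrm{SW}_1(\mu_0,\nu_0)$. The negative term in (11) is absorbed by (1). ∎

### E.2 Proof of Theorem 4(ii)

Set
$$k=\lceil\sqrt{\log n}\rceil\le d,\qquad q=\frac{e^{(5p+2)k}}{\sqrt n},\qquad b=\sqrt k\,q^{-1/(k-1)} .$$
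For $n\ge n_0$, we have $2\sqrt k\le b\le e^{2k}$. It suffices to treat $L\le\sqrt n\,e^{-(10p+7)k}$. All asymptotic statements below are uniform in $d$, $m$ and $L$.

**Step 1: a pair visible from a thin cone.** Consider the laws with densities $1\pm\sin(bx_1)$ relative to $\mathcal N(0,I_k)$. For $u\in\mathbb S^{k-1}$, put $z=\sqrt{1-u_1^2}$. Their projections along $u$ have densities
$$\big(1\pm e^{-b^2z^2/2}\sin(bu_1t)\big)\varphi(t).$$
The $\mathrm W_1$ distance between these projections is at most $2e^{-b^2z^2/2}$. If $z\le\sqrt k/b$, the test function $\sin(bu_1t)/b$ shows that it is at least $e^{-k/2}/(2b)\ge e^{-3k}$.

Push both laws forward by $x\mapsto e^{-2k}x\,\mathbf 1\{|x|\le e^k\}$, and call the results $\mu_0,\nu_0$. We regard them as measures on the first $k$ coordinates of $\mathbb R^d$. Before rescaling, the truncation changes each projected distance by at most $n^{-2}$.

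Write the first $k$ coordinates of $\theta$ as $su/\sqrt d$. Then $u$ is uniform and independent of $s$, with $\mathbb Es^p\ge c$ and $\mathbb Es^j\le C_jk^{j/2}$ for $j>0$. For the pair $(\mu_0,\nu_0)$,
$$\tfrac12\,s\,e^{-5k}\,\mathbf 1\{z\le\sqrt k/b\}\le\sqrt d\,w_1(\theta)\le s\big(e^{-b^2z^2/2}+n^{-2}\big). \tag{13}$$

The density of $z$ is proportional to $z^{k-2}/\sqrt{1-z^2}$. Hence $t^{k-1}/(2k)\le\mathbb P(z\le t)\le t^{k-1}$ for $t\in[0,1]$, and
$$\mathbb P(z\le\sqrt k/b)\ge\frac q{2k},\qquad\mathbb Ee^{-b^2z^2/4}\le\int_0^\infty(k-1)t^{k-2}e^{-b^2t^2/4}dt\le2^kq. \tag{14}$$

Fix a unit vector $\mathbf e$, and take $\mu=\frac12(\delta_{\mathbf e}+\mu_0)$ and $\nu=\frac12(\delta_{\mathbf e}+\nu_0)$. Since $\mathrm W_p\ge\mathrm W_1$, (13) and (14) give
$$\mathrm{SW}_p^p(\mu,\nu)\ge c\,d^{-p/2}e^{-5pk}q/k\ge e^kr_p .$$
It remains to show that the power against this pair is less than $1-\beta$.

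**Step 2: the statistic on one slice.** Let $\zeta_i$ indicate that $X_i=\mathbf e$, and put $f^\pi=\sum_ic_i^\pi(1-\zeta_i)\delta_{X_i}$. Along $\theta$, the atom projects to $y=\langle\theta,\mathbf e\rangle$. All other points project into $[-h,h]$, where $h=e^{-k}s/\sqrt d$. The projected empirical cost satisfies
$$|U^\pi|(|y|-h)_+^p\le\mathrm W_p^p\le|U^\pi|(|y|+h)^p+(2h)^{p-1}\|f^\pi\|_\theta .$$
For the lower bound, mass $|U^\pi|$ must travel between $y$ and $[-h,h]$. For the upper bound, place the excess mass of the atom at $0$, take a $\mathrm W_1$-optimal plan within $[-h,h]$, and reroute that mass from $y$.

By (2), $\mathbb E|U^\pi|\le n^{-1/2}$ and $\mathbb E\|f^\pi\|_\theta\le w_1(\theta)+3h/\sqrt n$. Put $a=\frac1L\sum_\ell|y_\ell|^p$. Conditionally on $\Theta$, and for every $\pi$, we obtain from (13)
$$\mathbb E\big|T^\pi-a|U^\pi|\big|\le\frac C{L\sqrt n}\sum_\ell h_\ell(|y_\ell|+h_\ell)^{p-1}+\frac{Cd^{-p/2}}{Ln^2}\sum_\ell s_\ell^p+\frac{Cd^{-p/2}}L\,\Sigma, \tag{15}$$
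where $\Sigma=\sum_\ell s_\ell^pe^{-b^2z_\ell^2/2}$.

**Step 3: averaging over the directions.** By Hölder's inequality, the first two terms in (15) have expectation at most $Ck^{p/2}(e^{-k}+n^{-3/2})r_p=o(r_p)$.

Subadditivity of the square root and (14) give $\mathbb E\sqrt\Sigma\le CLe^kq$. Therefore
$$\Sigma/L=O_{\mathbb P}(Le^{2k}q^2)=O_{\mathbb P}(e^{-k}/\sqrt n).$$
So the right side of (15) is $o_{\mathbb P}(r_p)$.

If $a<\frac12t^pd^{-p/2}$, then at least half of the $|y_\ell|$ are smaller than $t/\sqrt d$. By (F1) and Markov's inequality, this has probability at most $Ct$. Thus $a\ge cd^{-p/2}$ with probability at least $1-\iota$.

For $n\ge n_0$, the hypothesis of Lemma 7 consequently holds for a set of $\Theta$ of probability at least $1-2\iota$. The power is at most $\alpha+3\iota<1-\beta$, which gives $\epsilon^{\mathrm{sec}}(L)\ge e^kr_p$. ∎
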